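# Limits of Disarmament by Excessive Response in the Many-Group Hierarchical Public-Goods Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak group can gain by letting its members free-ride, because mobilizing them provokes a stronger opponent. In the hierarchical public-goods (HPG) game of Fujimoto, Sagawa and Kaneko, this excessive response disarms a vanishing fraction of a large population divided into two groups. Here we determine how far the effect can extend with any number of groups, each having at least two members. We prove a sharp lower bound on the strength of the largest group. It holds in every pure, mixed or correlated equilibrium, and for any finite sets of cooperation levels up to and including full cooperation. Let $N$ be the population and $\alpha$ the exponent of the size advantage. With the two original policies and the most favorable division into groups, the disarmed population is of order $N^\alpha$ for $\alpha<1$ and is asymptotically $N/5$ for $\alpha=1$. For $\alpha>1$, all but $(2+o(1))(2N)^{1/\alpha}$ individuals can be disarmed, and no other finite sets of cooperation levels do better. The optimal examples consist of one large group and many equal small groups, which receive a vanishing share of the resource. In such examples, low-noise logit learning selects disarmament once the large group's strength is raised by a further factor $\pi^2/6$.

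## Introduction

Competition among countries, or among animal groups, takes place at two levels. Groups struggle for resources, while their members decide how much to contribute to the struggle. A group that overcomes free-riding fights harder, but its opponents may then do the same.

Fujimoto, Sagawa and Kaneko [1] described this situation by the HPG game. Two groups each choose a policy of internal cooperation (C, armament) or defection (D, disarmament). Groups of similar size face a prisoner's dilemma. A sufficiently small group, however, prefers D, since C would draw an *excessive response* from the larger group. In a population of size $N$, the disarming group has at most about $N^{\alpha/(\alpha+1)}$ members.

It is natural to ask whether more can be achieved with many groups. There is an obstacle: a small group that disarms is now exposed to other small groups, any of which can arm and displace it. In the present paper, we find how strong the largest group must be to deter all of them at once. We then construct examples that attain this bound. A majority of a large population can be disarmed if and only if $\alpha>1$.

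Several earlier studies are related to this question. Dixit [2] showed that the underdog in a two-player contest benefits from committing to a lower effort. The closest work besides [1] is that of Kolmar and Wagener [3], who had found both the dilemma and the weak group's preference for free-riding in a two-group model. For fixed policies, the solution of the many-player contest is standard [4, 5]. Bosco and Gilli [6] studied incentive schemes in contests among many groups, and Díaz-García et al. [7] studied valuations set by a single coordinator. To our knowledge, the bounds and examples below are new. Our proofs adapt the monotone iteration of Topkis [8] and of Milgrom and Roberts [9], and use the theory of logit learning in potential games [10, 11].

## Model of the HPG game

Consider $m\ge2$ groups with sizes $N_1\ge\dots\ge N_m\ge2$ and total population $N$. We call groups $2,\dots,m$ the *rivals*. Individual $j$ in group $i$ pays a cost $x_{ij}\ge0$, and $X_i=\sum_jx_{ij}$. With the resource normalized to 1, the payoff is

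$$u_{ij}=\frac{q_i}{N_i}-x_{ij},\qquad q_i=\frac{X_iN_i^\alpha}{\sum_lX_lN_l^\alpha},\tag{1}$$

where $\alpha>0$. If nobody pays, the groups receive equal shares. The payoff of group $i$ is $U_i=q_i-X_i$, and the strength of the largest group relative to group $i$ is

$$\rho_i=(N_1/N_i)^\alpha\ge1.$$

First, the groups simultaneously choose policies, which everyone observes. A policy is a cooperation level $\theta_i\in(0,1]$. Next, each individual chooses $x_{ij}$ to maximize $\theta_iq_i-x_{ij}$.

Thus $\theta_i=1$ is policy C of [1], under which members maximize $U_i$. The level $\theta_i=1/N_i$ is policy D, under which they maximize $u_{ij}$. We call the game with these two policies the *binary game*. More generally, each group may have any finite *menu* of levels that contains C.

## Game between individuals

Define the *handicap* of group $i$ as $d_i=\rho_i/\theta_i$, and write $z_+=\max(z,0)$. Given the policies, the equilibrium shares and payoffs are

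$$q_i=\Big(1-\frac{d_i}{T}\Big)_+,\qquad U_i=q_i\Big(1-\frac{\rho_i}{T}\Big),\tag{2}$$

where $T$ is uniquely determined by $\sum_iq_i=1$ (see Supporting Information, which contains all proofs).

A group is *active* if $q_i>0$. It is *disarmed* if it is active and $\theta_i<1$. As in [1], the members of a disarmed group still pay what their weaker incentives call for. We do not count a group that has simply been driven out of the competition.

## Game between groups

Eq. 2 defines a finite game in which groups choose policies. We allow *correlated equilibria*. These are distributions over policy profiles under which no group gains, on average, by replacing its policy with a function of that policy. They include all pure and mixed Nash equilibria.

A single pure equilibrium bounds all the others.

**Result 1.** *For any group sizes, any $\alpha>0$ and any finite menus, there is a pure Nash equilibrium $\theta^*$ with the following property. In every profile that has positive probability in some correlated equilibrium:*

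- *group 1 chooses C;*
- *no group earns more than in $\theta^*$;*
- *every disarmed group is also disarmed in $\theta^*$.*

We write $S$ for the set of groups disarmed in $\theta^*$, and $P=\sum_{i\in S}N_i$ for their population. A bound on $S$ therefore applies to every equilibrium.

## Excessive response

We now state the lower bound on the strength of the largest group.

**Result 2.** *For any finite menus, the value of $T$ at $\theta^*$ exceeds $\rho_i$ for all $i\in S$, and*

$$\sum_{i\in S}\frac{T^2}{(T-\rho_i)(1+\rho_i)^2}\le1.\tag{3}$$

*In particular,*

$$\sum_{i\in S}\frac{\rho_i}{(1+\rho_i)^2}\le\frac14.\tag{4}$$

*In the binary game, moreover,*

$$\sum_{i\in S}\frac{N_i^2}{N_i-1}\,\frac{\rho_i}{(1+\rho_i)^2}<1.\tag{5}$$

*Conversely, suppose that $m\ge3$ and that Eq. 3, summed over all rivals, holds for some $T>\rho_m$. Then there are menus with two policies per rival under which all rivals are disarmed in a pure equilibrium.*

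Each term of Eq. 4 is the cost that group $i$ would pay in a two-group arms race against group 1. These hypothetical costs can never add up to more than a quarter of the resource. For two or more equal rivals, taking $T=2\rho_i$ in the converse shows that Eq. 4 is exact.

Next, we give an example in the binary game. Let group 1 face $k$ rivals of size $n$, and put $\rho=(N_1/n)^\alpha$.

**Result 3.** *In this example, the profile in which group 1 chooses C and all rivals choose D is an equilibrium if and only if*

$$U_{\rm D}:=\frac{1+k(n-1)\rho}{(1+kn\rho)^2}\ \ge\ \frac1{(1+\rho)^2}.\tag{6}$$

*All rivals are then disarmed. The equilibrium is strict if $\rho\ge kn^2/(n-1)$, and it does not exist if $\rho\le kn^2/(n-1)-3$.*

A small country that arms does displace all its peers. It is then left alone in an arms race with the large country, and earns only $(1+\rho)^{-2}$. For fixed $k$ and $n$, staying disarmed yields a payoff of order $1/\rho$, which is larger when $\rho$ is large.

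For instance, take $\alpha=2.5$ and $N=30$, as in [1]. With two groups, at most 9 individuals are disarmed. With one group of ten and ten pairs, 20 are disarmed. For the same $\alpha$, a group of 1000 can keep 9000 groups of ten disarmed, which is almost 99% of the population.

## Payoff distribution

For $k\ge2$, universal armament is also a strict equilibrium of this example. When Eq. 6 holds, every group is strictly better off under disarmament, so the groups face a coordination problem.

Since one armed rival makes D worthless to all the others, one might expect noise to destroy disarmament when $k$ is large. To examine this, keep group 1 at C. Repeatedly pick a rival uniformly at random and let it choose a policy with probability proportional to $e^{\beta U_i}$.

**Result 4.** *In the example of Result 3, the stationary distribution concentrates on full disarmament as $\beta\to\infty$ if and only if*

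$$U_{\rm D}>\sum_{l=1}^k\frac1{(1+l\rho)^2}.\tag{7}$$

*This holds for every $k$ if $\rho\ge\frac{\pi^2}{6}\,\frac{kn^2}{n-1}$. The constant $\pi^2/6$ is optimal as $k\to\infty$.*

Thus, selection by noise costs only a constant factor in strength. The resulting allocation is very unequal, however. In the binary game with any group sizes and $P>0$, all rivals together receive a share smaller than $1/P$ at $\theta^*$.

## Dependence on $N$

Let $P_{\max}(N)$ be the largest value of $P$ in the binary game, over all divisions of $N$ individuals into groups of size at least two. Define

$$\kappa_\alpha=\max_{n=2,3,\dots}\frac{n-1}{n^{\alpha+1}}.$$

**Result 5.** *For fixed $\alpha$ and $N\to\infty$,*

$$\begin{cases}P_{\max}\sim\kappa_\alpha N^\alpha&(0<\alpha<1),\\[2pt] P_{\max}\sim N/5&(\alpha=1),\\[2pt] N-P_{\max}\sim2\,(2N)^{1/\alpha}&(\alpha>1).\end{cases}\tag{8}$$

*Strict pure equilibria attain these asymptotics. If we also optimize over finite menus, the last line is unchanged, while $P\le N/2$ always holds for $\alpha\le1$.*

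Under Lanchester's square law ($\alpha=2$), for example, an armed group of about $\sqrt{8N}$ individuals can keep everyone else disarmed, and this size is asymptotically necessary.

The example also extends the two-group threshold of [1]. For $k$ equal rivals with $n\to\infty$, the boundary in Result 3 is $\rho\simeq kn$. In terms of $R=N_1/N$, it reads

$$\frac{(1-R)^{\alpha+1}}{R^\alpha}\simeq\frac{k^\alpha}{N}.$$

For $k=1$, we recover $R\simeq1-N^{-1/(\alpha+1)}$. Having $k$ rivals amounts to replacing $N$ with $N/k^\alpha$.

## Dependence on $\alpha$

Last, we identify the disarmed groups for arbitrary sizes in the binary game. Put

$$\delta=\min_{i\ge2}N_i\rho_i,\qquad S_0=\{i\ge2:\ N_i\rho_i<\delta+1\}.$$

**Result 6.** *In the binary game, $S$ is either empty or equal to $S_0$. It equals $S_0$ if and only if every $i\in S_0$ earns at least $(1+\rho_i)^{-2}$ when the groups in $S_0$ choose D and all others choose C. Furthermore:*

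*(a) If $\alpha=1$, then $S_0$ contains all rivals. They can all be disarmed exactly when Eq. 6 holds with $k=m-1$, $n=N_2$ and $\rho=\rho_2$.*

*(b) Suppose that $|\alpha-1|\rho_2\ge1$, as is always the case for $\alpha\ge2$. If $S$ is nonempty, it consists of the rivals of size $N_2$, and every other rival has fewer than $N_2(N_2-1)^{-1/\alpha}$ members.*

Hence, disarmament tolerates unequal sizes at $\alpha=1$, whereas for $\alpha\ge2$ it requires a gap in the size distribution. For $\alpha=2.5$ and sizes $(21,9)$, the smaller group disarms. Adding a third group with 4 to 8 members removes disarmament from every equilibrium, although the newcomer obtains nothing in the resulting arms race.

## Discussion

We have determined how much of a population the excessive response can disarm. The vanishing fraction found in [1] persists for $\alpha<1$ in the binary game. For $\alpha>1$, it is a consequence of having only two groups, and a vanishing minority can keep everyone else disarmed. In this regime, the original policies C and D already attain the asymptotic optimum over all finite menus.

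The mechanism has clear limits. In the binary game, a large disarmed population receives almost none of the resource, and for $\alpha\ge2$ its groups must have equal sizes. The discreteness of the policies also matters, much as a price grid softens Bertrand competition. If every level in $(0,1]$ is available, at most one group is disarmed in a pure equilibrium. We have not treated policies with $\theta_i>1$ or nonlinear costs. It would be interesting to know how much disarmament survives in those settings.

# Supporting Information

## I. Game between individuals

In this section, we derive Eq. 2. At least two groups pay in a pure equilibrium of the individuals' game. If none pays, an arbitrarily small payment wins everything. If only one pays, a paying member gains by halving the payment.

Put $1/T=\sum_lX_l/\rho_l$, so that $X_i=\rho_iq_i/T$. Each member's objective is concave in $x_{ij}$, with derivative $(1-q_i)T/d_i-1$. Equilibrium means that this derivative is nonpositive for every group and vanishes whenever $X_i>0$. This gives Eq. 2.

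The sum $\sum_i(1-d_i/T)_+$ is continuous in $T$, and increases strictly from 0 toward $m$ for $T\ge\min_id_i$. Hence $T=T(d)$ is unique and depends continuously on $d$. Two facts follow from Eq. 2.

- **(F1)** $T$ is nondecreasing in each handicap. Thus $U_i$ is nondecreasing in $d_j$ for $j\ne i$.
- **(F2)** Changing the handicaps of inactive groups to other values at least $T$ leaves $T$, all shares and all payoffs unchanged.

If $d_1=1$, group 1 has the smallest handicap and is active. The condition $\sum_iq_i=1$ then becomes

$$\sum_{j\ge2}(T-d_j)_+=1.\tag{S1}$$

In particular, $T\le1+d_j$ for every rival $j$. A rival that chooses C therefore earns at most $(1+\rho_j)^{-2}$, with equality if it is the only active rival.

## II. Game between groups

In this section, we prove Result 1.

**Lemma.** *Let group $i$ be active with handicap $a$. Suppose either that $i=1$, or that $d_1=1$ and a rival other than $i$ is active. Then raising the handicap of $i$ to any $a'>a$ strictly lowers $U_i$.*

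*Proof.* Let $s$ be the sum of the handicaps of the other active groups. If $i=1$, then $s\ge1=\rho_1$. Otherwise, for another active rival $j$, we have $s\ge1+d_j\ge T>a\ge\rho_i$. In both cases, $s\ge\rho_i$.

If $i$ is inactive at $a'$, its payoff has fallen to zero. If it remains active, $T$ rises strictly to some $T'$, since the shares must still sum to 1. Put $h=1/T-1/T'>0$. The other groups gain a total share of at least $sh\ge\rho_ih$. With $v=1-\rho_i/T\ge q_i$, the new payoff is at most

$$(q_i-\rho_ih)(v+\rho_ih)<q_iv=U_i.\qquad\square$$

By the Lemma, C is strictly dominant for group 1, and we fix $d_1=1$ from now on.

The Lemma also proves the remark on continuous menus. If a rival is disarmed while another rival is active, both remain active after a slight decrease in the first one's handicap. That decrease is then profitable.

**First, we show that best replies are monotone.** Fix a rival $i$, and let $e$ be the vector of the other rivals' handicaps. For $a<a'$, say that $a'$ *beats* $a$ at $e$ if

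$$U_i(a',e)>0\quad\text{and}\quad U_i(a',e)\ge U_i(a,e).$$

In this case, $i$ is active at $(a,e)$ by (F2). By the Lemma, it is the only active rival there. Raising $e$ therefore leaves $U_i(a,e)$ unchanged by (F2), and does not lower $U_i(a',e)$ by (F1). Hence $a'$ beats $a$ at every $e'\ge e$.

Let $B_i(e)$ be the largest optimal handicap if the optimal payoff is positive, and let $B_i(e)=\rho_i$ otherwise. At $e$, the handicap $B_i(e)$ beats every smaller one in the menu, and no larger one beats it. Suppose that $e\le e'$ and $B_i(e')<B_i(e)$. Then $B_i(e)$ beats $B_i(e')$ at $e$, and hence at $e'$, which is a contradiction. Thus $B_i$ is nondecreasing.

**Second, we construct the equilibrium.** Let $d^0$ consist of the rivals' largest handicaps, and put $d_i^{r+1}=B_i(d^r_{-i})$. This sequence is nonincreasing in a finite set, so it reaches a fixed point $d^*$. The corresponding profile $\theta^*$ is a Nash equilibrium. By the definition of $B_i$, every rival with $d_i^*>\rho_i$ is active. Hence all groups outside $S$ choose C.

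**Third, we compare it with a correlated equilibrium.** We claim that every profile $d$ in the support satisfies, for every $r$,

$$\min\{d_j,T(d)\}\le d_j^r\qquad\text{for all }j\ge2.\tag{S2}$$

This is clear for $r=0$. Assume it for $r$, fix a rival $i$, and put $b=d_i^{r+1}$. Only profiles in the support with $d_i>b$ need to be considered.

For such a profile, let $e$ be the coordinatewise minimum of $d_{-i}$ and $d^r_{-i}$. Wherever $e_j\ne d_j$, Eq. S2 and (F1) give

$$d_j>e_j\ge T(d)\ge T(b,d_{-i}).$$

By (F2), $U_i(a,e)=U_i(a,d_{-i})$ for both $a=b$ and $a=d_i$. Since $d_i$ does not beat $b$ at $d^r_{-i}$, it does not beat $b$ at $e$. Consequently,

$$U_i(d)=0\quad\text{or}\quad U_i(d)<U_i(b,d_{-i}).$$

The deviation $d_i\mapsto\min(d_i,b)$ thus never lowers the payoff on the support. By the equilibrium condition, it cannot raise the payoff anywhere on the support either. Hence $U_i(b,d_{-i})=0$, and (F2) gives $b\ge T(b,d_{-i})=T(d)$. This proves Eq. S2 for $r+1$.

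Finally, apply Eq. S2 to $d^*$. A rival disarmed in $d$ has $\rho_j<d_j<T(d)$. Thus $d_j^*\ge d_j>\rho_j$, and $j\in S$. Moreover, $d$ and $d'=\min(d,d^*)$ give the same payoffs by (F2). By (F1) and the equilibrium property of $d^*$,

$$U_i(d)=U_i(d')\le U_i(d_i',d^*_{-i})\le U_i(d^*).$$

## III. Excessive response

In this section, we prove Results 2 and 3.

**First, we derive the bounds.** For $i\in S$, the handicap $d_i^*$ beats $\rho_i$ at $d^*_{-i}$. By Sec. II, switching to C would make $i$ the only active rival, with payoff exactly $(1+\rho_i)^{-2}$. Writing $y_i=T-d_i^*>0$, we obtain

$$\frac{y_i(T-\rho_i)}{T^2}=U_i\ge\frac1{(1+\rho_i)^2}.\tag{S3}$$

Eq. S1 gives $\sum_{i\in S}y_i\le1$, which proves Eq. 3.

On $T>\rho$, the function $T^2/(T-\rho)$ has its minimum $4\rho$ at $T=2\rho$, and increases strictly thereafter. This gives Eq. 4. In the binary game, $T>N_i\rho_i\ge2\rho_i$ for $i\in S$, which gives Eq. 5.

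We also need a bound for each single group $i\in S$ in the binary game. Write $n=N_i$ and $\rho=\rho_i$. The payoff $U_i=q_i(1-(1-q_i)/n)$ increases with $q_i$, and $T\le1+n\rho$ gives $q_i\le1/(1+n\rho)$. Hence Eq. S3 implies

$$0\le(1+(n-1)\rho)(1+\rho)^2-(1+n\rho)^2=(n-1)\rho\,\big(\rho^2-(n-1)\rho-1\big).$$

Therefore, for $i\in S$,

$$\rho_i>N_i-1,\qquad \rho_i\ge\varphi:=\frac{1+\sqrt5}{2}.\tag{S4}$$

**Second, we prove the converse in Result 2.** Each term of Eq. 3 is at most 1, which is equivalent to

$$(T-1-\rho_i)\big(T-\rho_i(1+\rho_i)\big)\le0.$$

Hence $T\ge1+\rho_i$. Choose numbers $y_i$ that sum to 1, each at least the corresponding term of Eq. 3. Since $m\ge3$, we have $y_i<1$, so that $d_i:=T-y_i>\rho_i$.

Give rival $i$ the menu $\{1,\rho_i/d_i\}$. The handicaps $d_i$ solve Eq. S1 with this $T$, and satisfy Eq. S3. A deviation to C yields at most $(1+\rho_i)^{-2}$, so this profile is an equilibrium.

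**Third, we analyze the example.** If all rivals choose D, then $T=n\rho+1/k$. All are active, and each earns $U_{\rm D}$.

If $l\ge1$ rivals choose C, then $T=\rho+1/l\le n\rho$. Each of them earns $(1+l\rho)^{-2}$, while the remaining rivals earn zero. Taking $l=1$ gives Eq. 6.

Write $\rho=c\,kn^2/(n-1)$. Then

$$U_{\rm D}>\frac{(n-1)\rho}{kn^2(\rho+1/k)^2}=\frac{c}{(\rho+1/k)^2}.\tag{S5}$$

For $c\ge1$, Eq. 6 therefore holds strictly. Conversely, if the profile is an equilibrium, Result 1 and Eq. 5 give

$$\frac{kn^2}{n-1}<\frac{(1+\rho)^2}{\rho}\le\rho+3.$$

## IV. Payoff distribution

For $k\ge2$, the payoffs just computed show that universal armament is a strict equilibrium. Under Eq. 6, each rival prefers disarmament because $U_{\rm D}>(1+k\rho)^{-2}$. Group 1 prefers it because $T$ is larger.

To prove Result 4, define a function of the number $l$ of armed rivals by

$$\Phi(0)=U_{\rm D},\qquad\Phi(l)=\sum_{j=1}^l(1+j\rho)^{-2}\quad(l\ge1).$$

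When a rival changes its policy, its payoff and $\Phi$ change by the same amount. The learning process is irreducible, and the weights $e^{\beta\Phi}$ on policy profiles satisfy detailed balance. The stationary distribution therefore concentrates on $l=0$ exactly when this is the unique maximizer of $\Phi$. Since $\Phi$ increases for $l\ge1$, this condition is Eq. 7.

For $l\le k$, we have $1+l\rho\ge l(\rho+1/k)$, so that

$$\Phi(k)<\frac{\pi^2}{6}\,(\rho+1/k)^{-2}.$$

By Eq. S5, $c\ge\pi^2/6$ suffices. If instead $k\to\infty$ with $c\to c_0\in(0,\pi^2/6)$, then $\rho^2U_{\rm D}\to c_0$. Meanwhile, $\rho^2\Phi(k)\to\pi^2/6$ by dominated convergence, so Eq. 7 eventually fails.

Last, consider the binary game with arbitrary sizes and $P>0$. For $i\in S$, Eq. S4 gives $1+\rho_i\le\varphi\rho_i$, and activity gives $\rho_i<T/N_i$. Since $N_i^2/(N_i-1)\ge4>\varphi^2$, the $i$-th term of Eq. 5 exceeds $N_i/T$. Hence $P<T$, and the rivals' total share is $1-q_1=1/T<1/P$.

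## V. Dependence on $N$

In this section, we prove Result 5. The maximum defining $\kappa_\alpha$ exists because its terms tend to zero. For $\alpha\ge1$, it is attained at $n=2$ and equals $2^{-\alpha-1}$.

**First, we give the construction.** Let $n$ attain $\kappa_\alpha$, and let $p\in(0,N)$ solve

$$p=\kappa_\alpha(N-p)^\alpha.$$

Then $p\sim\kappa_\alpha N^\alpha$ for $\alpha<1$, and $p=N/5$ for $\alpha=1$. For $\alpha>1$, we have $N-p\sim(N/\kappa_\alpha)^{1/\alpha}=2(2N)^{1/\alpha}$.

Take $k=\lfloor p/n\rfloor$ rivals of size $n$, and put $N_1=N-kn$. For large $N$, we have $k\ge1$ and $N_1\ge n$. Moreover, $kn\le\kappa_\alpha N_1^\alpha$, which is the condition $\rho\ge kn^2/(n-1)$. Result 3 gives a strict equilibrium with $P>p-n$.

**Second, we prove the matching bound in the binary game.** For $i\in S$, Eq. S4 gives $\rho_i>N_i/2$. Hence

$$\rho_i^{1+1/\alpha}=\rho_iN_1/N_i>N_1/2,$$

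so that $1/\rho_i<\varepsilon:=(2/N_1)^{\alpha/(\alpha+1)}$. The $i$-th term of Eq. 5 is then

$$\frac{N_i^{\alpha+2}}{(N_i-1)N_1^\alpha(1+1/\rho_i)^2}\ \ge\ \frac{N_i}{\kappa_\alpha N_1^\alpha(1+\varepsilon)^2}.$$

Summing gives $P\le(1+\varepsilon)^2\kappa_\alpha N_1^\alpha$. Since $P_{\max}\to\infty$, optimal divisions have $N_1\to\infty$ and $\varepsilon\to0$. Using $N_1\le N-P$, we obtain

$$P_{\max}\le(1+o(1))\,\kappa_\alpha(N-P_{\max})^\alpha.\tag{S6}$$

Together with the construction, this proves Eq. 8.

**Third, we consider arbitrary finite menus.** Since $\rho/(1+\rho)^2\ge1/(4\rho)$ for $\rho\ge1$, Eq. 4 gives $\sum_{i\in S}1/\rho_i\le1$. For $\alpha\le1$, it follows that

$$P/N_1=\sum_{i\in S}\rho_i^{-1/\alpha}\le1,$$

and hence $P\le N/2$.

For $\alpha>1$, put $L=N_1^{(\alpha-1)/2}$. At most $L$ groups in $S$ have $\rho_i\le L$, and they contain at most $LN_1$ individuals. For the other groups in $S$, Eq. 4 gives $\sum N_i^\alpha\le(1+1/L)^2N_1^\alpha/4$. Since $N_i\le2^{1-\alpha}N_i^\alpha$,

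$$P\le LN_1+2^{-\alpha-1}(1+1/L)^2N_1^\alpha.$$

Again $P\to\infty$ forces $N_1\to\infty$, and the right-hand side is then $(1+o(1))\kappa_\alpha N_1^\alpha$. Thus Eq. S6 also holds after optimizing over menus.

## VI. Dependence on $\alpha$

In this section, we prove Result 6. Since $d_j\le N_j\rho_j$ for every rival, Eq. S1 gives $T\le\delta+1$ in every profile with $d_1=1$. A rival outside $S_0$ therefore always earns zero under D, and $S\subseteq S_0$.

Suppose that $i\in S$. At $\theta^*$, we have $T>N_i\rho_i\ge\delta$. Eq. S4 also gives $T>2\varphi>3$. If some $j\in S_0$ chose C, then

$$T\le1+\rho_j<1+\frac{\delta+1}{2}<1+\frac{T+1}{2},$$

which would give $T<3$. Hence $S=S_0$, and the stated payoff condition follows from Eq. S3.

Conversely, assume the payoff condition. The members of $S_0$ are then active and cannot gain by choosing C. The other groups cannot gain by choosing D. The profile is therefore an equilibrium, and Result 1 gives $S=S_0$.

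For (a), every rival has handicap $N_1$ under D. Thus $S_0$ contains all $k=m-1$ rivals, and $T=N_1+1/k$ when they all choose D. The payoff condition for rival $i$ is

$$(T-\rho_i)(1+\rho_i)^2\ge kT^2.$$

The left-hand side has derivative $(1+\rho_i)(2T-3\rho_i-1)$ with respect to $\rho_i$. This is positive because $\rho_i<T/2$ and $T>2$. The condition is therefore strongest for $i=2$, where it is Eq. 6.

For (b), take $i\in S$. If group 2 chose C at $\theta^*$, then $T\le1+\rho_2\le N_i\rho_i$, contradicting the activity of $i$. Thus group 2 belongs to $S=S_0$, and so does every rival of the same size.

For a smaller rival $j$, the mean value theorem gives

$$|N_j\rho_j-N_2\rho_2|=N_1^\alpha\,|N_j^{1-\alpha}-N_2^{1-\alpha}|\ge|\alpha-1|\rho_2\ge1.$$

Hence $j\notin S_0$, and it chooses C at $\theta^*$. Then $1+\rho_j\ge T>N_2\rho_2$, so that $\rho_j>(N_2-1)\rho_2$. This is equivalent to $N_j<N_2(N_2-1)^{-1/\alpha}$.
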